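# Realisation of Equilibrium-Free Flows in Recurrent Networks without Positive Feedback Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the dynamics available to an excitatory chain of leaky nodes closed by a monotone inhibitory feedback. Every feedback circuit of such a network is negative. A smooth flow on a closed manifold occurs, up to smooth conjugacy, on an invariant manifold of such a chain if, and only if, it has at most one equilibrium, and the linearisation there has no eigenvalue in $[0,\infty)$ and only one-dimensional eigenspaces. Apart from the last, these conditions are necessary for every leaky network without positive circuits. If the equilibrium is absent or hyperbolic, the manifold can be made normally attracting. In that case, after an arbitrarily small $C^1$ perturbation, the flow also occurs in an excitatory feedforward network of tanh neurons closed by one inhibitory synapse. In particular, negative circuits alone support hyperbolic attractors with any number of unstable directions, contrary to the proposal of Thomas that chaos requires a positive circuit.

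**Keywords:** Recurrent neural networks, Negative feedback, Invariant manifolds, Thomas' rules, Chaos.

## 1 Introduction

A basic question about Recurrent Neural Networks (RNNs) is how much of their behaviour is fixed by the signs of their connections. Townley et al. (2000) met this question while studying a chain of excitatory neurons which all feed back onto the neuron at its head. For three nodes, with feedback weights of opposite signs in a suitable range, they proved that almost every orbit approaches a periodic orbit. When both weights are inhibitory their simulations again showed a limit cycle, but they could find no monotone structure (their Remark 3.5). In this second case every feedback circuit is negative.

We ask what the absence of positive circuits implies for a network of arbitrary size. Three lines of earlier work bear on the question.

The first is the theory of monotone systems. Without *negative* circuits, attractors are severely restricted; see Hirsch (1985) and Angeli et al. (2009). A single negative ring obeys the Poincaré–Bendixson theorem; see Mallet-Paret and Smith (1990), and Weiss and Margaliot (2021) for extensions. These results do not cover several interlocking negative circuits.

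The second is the circuit analysis of Thomas (1981). His rule that several equilibria require a positive circuit was proved in general by Soulé (2003), using the theorem of Gale and Nikaido (1965). Thomas (1999) proposed further that chaos requires circuits of both signs. For delay equations, simulations by Suzuki et al. (2016) show chaos with two negative loops.

The third consists of realisation theorems. Smale (1976) placed arbitrary flows on attracting invariant manifolds of competitive systems, and Funahashi and Nakamura (1993) approximated arbitrary flows by RNNs over finite times. These constructions allow positive circuits. Indeed, Smale's mutual inhibition is one. By Thomas' rule, no theorem covering all flows can hold without them.

Here we show that the restrictions at equilibria are the only ones. For smooth vector fields on closed manifolds whose equilibria are hyperbolic with simple eigenvalues, the following are equivalent (Corollary 4.6):

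- the flow embeds smoothly in a leaky network without positive circuits;
- it embeds as a normally attracting invariant manifold of such a network;
- it has at most one equilibrium, and this has no positive real eigenvalue.

The networks we use are chains like that of Townley et al., with linear links and a general monotone feedback in place of a weighted sum. For flows without equilibria, the number of nodes depends only on the dimension of the manifold. After a small perturbation of the flow, the chain can be replaced by a network of tanh neurons (Theorem 5.3).

The main idea is to encode the state in the amplitudes of fast oscillations, on which delayed inhibition can act as excitation. An external clock would add a circle to the dynamics. We therefore take the phases from local time functions of the flow itself, in a construction modelled on the twisting of Nash (1954). The use of a scalar feedback acting on many neutral modes comes from the realisation method of Fiedler and Poláčik (1990).

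Section 2 describes the networks and the necessary conditions. We construct the invariant manifold in Section 3 and make it attracting in Section 4. Section 5 treats tanh neurons.

## 2 Structure of the networks

**Definition 2.1** Let $F$ be a $C^1$ vector field on $\mathbb R^n$. A *circuit* at $z$ is a cyclic sequence of distinct indices $k_1,\dots,k_l,k_{l+1}=k_1$ such that $\prod_j \partial F_{k_{j+1}}/\partial z_{k_j}(z)\ne0$. Its sign is the sign of this product. We call $\dot z=F(z)$ a *negative feedback system* if, at every $z$, all the derivatives $\partial F_k/\partial z_k$ are negative and no circuit is positive.

Our main example is the *Inhibitory Chain*

$$
\begin{aligned}
T\dot z_k&=-z_k+z_{k+1},\qquad k=1,\dots,n-1,\\
T\dot z_n&=-z_n-H(z_1,\dots,z_n).
\end{aligned}\tag{1}
$$

Here $T>0$, and $H$ is smooth and bounded with $\partial H/\partial z_k>0$ on $\mathbb R^n$ for all $k$. The Jacobian of (1) has a constant sign pattern, and every solution is bounded for $t\ge 0$. The circuits are the leak terms and $n\to n-1\to\dots\to k\to n$. All are negative.

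Throughout, $X$ is a smooth vector field on a closed manifold $M$ (compact, without boundary) of dimension $d\geq1$. We also regard $X$ as a differential operator.

**Definition 2.2** The system $\dot z=F(z)$ *realises* $X$ if there is a smooth embedding $E:M\to\mathbb R^n$ with $\mathrm dE(X)=F\circ E$.

Let $\xi(t)$ solve the variational equation along an orbit in $S=E(M)$, and let $\xi^\perp$ be its component normal to $S$. We call $S$ *normally attracting* if there are $C>0$ and $\alpha>\beta\ge0$ such that, for $t\ge0$, all such solutions satisfy

$$|\xi^\perp(t)|\le Ce^{-\alpha t}|\xi^\perp(0)|,\tag{2}$$

while those tangent to $S$ satisfy $|\xi(t)|\ge C^{-1}e^{-\beta t}|\xi(0)|$.

The last inequality always holds with some $\beta$ depending only on $X$. We shall use the following conditions.

- **(E1)** $X$ has at most one equilibrium.
- **(E2)** At an equilibrium $e$, the linearisation $A_e$ has no eigenvalue in $[0,\infty)$.
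- **(E3)** At an equilibrium $e$, every eigenvalue of $A_e$ has geometric multiplicity one.

The first assertion of the next lemma is known; compare Soulé (2003).

**Lemma 2.3** *If a negative feedback system realises $X$, then (E1) and (E2) hold. If an Inhibitory Chain realises $X$, then (E3) holds as well.*

**Proof** Let $\lambda\ge0$, and expand a principal minor of $\lambda I-F'(z)$ over permutations. A cycle of length at least two contributes minus the product of the corresponding entries of $F'$, which is non-negative. The diagonal entries are positive. Hence every principal minor is positive.

In particular $F'(z)$ has no eigenvalue in $[0,\infty)$. By Gale and Nikaido (1965), a map of $\mathbb R^n$ whose Jacobian has positive principal minors everywhere is injective. So $F$ has at most one zero. Since $A_e$ is a restriction of $F'(E(e))$, we obtain (E1) and (E2).

For (1), an eigenvector of $F'$ with a given eigenvalue is determined by its first component. This gives (E3). □

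## 3 Existence of invariant manifolds in the Inhibitory Chain

We first recall a result of Poincaré and Pólya; see Hardy et al. (1952), Section 2.24.

**Proposition 3.1** *If a real polynomial $P$ is positive on $[0,\infty)$, then for all large $N$ every coefficient of $(1+s)^NP(s)$ is strictly positive.*

**Lemma 3.2** *Let $S\subset\mathbb R^n$ be a closed manifold. Let $\phi:S\to\mathbb R$ be smooth and $L$-Lipschitz for the Euclidean distance, $L>0$. Then $\phi$ has a smooth extension $g$ to $\mathbb R^n$ with $|\nabla g|\le6L$.*

**Proof** The function $g_0(z)=\min_{p\in S}(\phi(p)+L|z-p|)$ is an $L$-Lipschitz extension. Let $\pi$ be the nearest point projection onto $S$, and let $r>0$ be small. Within distance $r$ of $S$, the function $g_1=\phi\circ\pi$ satisfies $|\nabla g_1|\le2L$ and $|g_1-g_0|\le Lr$. A mollification $g_2$ of $g_0$ satisfies $|\nabla g_2|\le L$ and $|g_2-g_0|\le Lr$.

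Take a cut-off $\psi$ which equals one on $S$, is supported within distance $r$ of $S$, and has $|\nabla\psi|\le2/r$. Then $g=\psi g_1+(1-\psi)g_2$ is as required. □

Fix an embedding $\iota:M\to\mathbb R^{2d+1}$. For a map $f$ on $M$ and a pair of points $x,x'$, write $[f]=|f(x)-f(x')|$. The next lemma constructs maps $Z:M\to\mathbb C^J$ depending on $\epsilon>0$. We call a family of smooth functions $\phi$ *negligible* if, as $\epsilon\to0$,

$$\sup|\phi|\to0\qquad\text{and}\qquad[\phi]\le o(1)\,([\iota]+[Z])\quad\text{uniformly in }x,x'.$$

For example, $\epsilon f$ is negligible for any fixed smooth $f$.

**Lemma 3.3** *Let $f_1,\dots,f_p$ be smooth real functions on $M$ which vanish near the zero set of $X$. Put $J=(d+1)(p+1)$. There are smooth maps $Z:M\to\mathbb C^J$, depending on $\epsilon$, such that:*

*(i) the moduli $\rho_j=|Z_j|$ are smooth and independent of $\epsilon$, and each $f_k$ is a linear combination of them;*

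*(ii) if $P_\epsilon\to P_0$ are polynomials of bounded degree, then $P_\epsilon(\epsilon X)Z_j-P_0(\mathrm ij)Z_j$ is negligible for $j=1,\dots,J$, where $\mathrm i=\sqrt{-1}$.*

**Proof** Let $K$ be the union of the supports of the $f_k$. Take a fine triangulation of $M$ and its barycentric subdivision. For each $l=0,\dots,d$, the open stars of the barycentres of the $l$-simplices are pairwise disjoint. Let $U_l$ be the union of those which meet $K$. Each of them lies in a flow box, so there is a smooth function $\tau_l$ on $U_l$ with $X\tau_l=1$.

Choose smooth $\chi_l\ge0$, compactly supported in $U_l$, with $\sum_l\chi_l=1$ on $K$. Replacing $\chi_l$ by $\exp(-1/\chi_l)$ and renormalising, we may assume that all derivatives of $\chi_l$ vanish wherever $\chi_l$ does.

Fix $C_0>\max_k\sup|f_k|$. List the functions $\chi_l$ and $\chi_l(C_0+f_k)$ as $\rho_1,\dots,\rho_J$. If $\rho_j$ comes from $\chi_l$, write $\tau=\tau_l$ and set

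$$Z_j=\rho_j\,e^{\mathrm ij\tau/\epsilon},$$

extended by zero. Since $f_k=\sum_l\chi_lf_k$, part (i) holds.

For (ii), observe that

$$P_\epsilon(\epsilon X)Z_j=e^{\mathrm ij\tau/\epsilon}\,P_\epsilon(\mathrm ij+\epsilon X)\rho_j .$$

It therefore suffices to show that $\epsilon a e^{\mathrm ij\tau/\epsilon}$ is negligible when $a=X^k\rho_j$.

Let $\theta>0$. The function $a$ vanishes wherever $\rho_j$ does. Cutting off where $\rho_j$ is small, we can write $a=a_1\rho_j+a_2$, where $a_1,a_2$ are smooth, are supported in $\operatorname{supp}\rho_j$, and $|a_2|\le\theta$. The first term contributes $\epsilon a_1Z_j$, which is negligible. The second contributes a function of $C^1$ norm at most $C\theta+O(\epsilon)$, with $C$ independent of $\theta$. Its Lipschitz constant relative to $[\iota]$ obeys a bound of the same form. As $\theta$ is arbitrary, (ii) follows. □

**Theorem 3.4** *A smooth vector field $X$ on a closed manifold is realised by an Inhibitory Chain if, and only if, (E1), (E2) and (E3) hold. If $X$ has no equilibrium, then $T$ is arbitrary and $n$ can be chosen to depend only on $d$.*

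**Proof** Necessity is Lemma 2.3. For sufficiency, choose $T$ so that every real eigenvalue of $TA_e$ is less than $-1$. Replacing $X$ by $TX$, we may assume $T=1$.

Put $D=1+X$. We seek a function $y$ on $M$ such that

$$E=(y,Dy,\dots,D^{n-1}y)\ \text{ is an embedding},\qquad D^ny=-H\circ E.\tag{3}$$

Then (1) realises $X$. We may ignore the boundedness of $H$. It is restored by composing $H$ with a bounded function of positive derivative which is the identity on a large interval.

*(i) The equilibrium.* Suppose there is an equilibrium $e$. The characteristic polynomial $P_e$ of $I+A_e$ is positive on $[0,\infty)$. By Proposition 3.1 it divides a monic polynomial $Q(s)=\sum_{k=0}^qQ_ks^k$ with all $Q_k>0$.

By (E3), there is a smooth $y_0$ with $y_0(e)=0$ such that $\mathrm dy_0(e)$ is a cyclic covector of $A_e$. Its support may be taken in any neighbourhood of $e$. Put

$$Y=(y_0,Dy_0,\dots,D^{q-1}y_0),\qquad r=Q(D)y_0 .$$

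Then $Y(e)=0$ and $Y$ is an immersion at $e$. Also $r(e)=0$ and $\mathrm dr(e)=\mathrm dy_0(e)\,Q(I+A_e)=0$. Using a local left inverse of $Y$ and a cut-off at a small scale, we can write

$$r=r_0\circ Y+r_1,\qquad \iota=\iota_0\circ Y+\iota_1 .$$

Here $r_0$ and $\iota_0$ are smooth with compact support, $|\partial_kr_0|\le Q_k/2$ for $k=0,\dots,q-1$, and $r_1,\iota_1$ vanish near $e$.

If there is no equilibrium, take $q=0$, $Q=1$, $y_0=r=r_0=r_1=0$ and $\iota_1=\iota$, and omit $Y$.

*(ii) The signal.* Apply Lemma 3.3 to $r_1$ and the components of $\iota_1$. Since $[\rho_j]\le[Z_j]$,

$$[r_1]\le C[Z],\qquad[\iota]\le C([Y]+[Z]).\tag{4}$$

Choose $N\ge1$ so large that

$$R(s)=(1+s)^N\prod_{j=1}^J(1+s^2/j^2)=\sum_kR_ks^k$$

has positive coefficients, and put $n=q+N+2J$. When $q=0$, this number depends only on $d$. For $\delta>0$ define

$$y=\delta y_0+\epsilon^q\operatorname{Re}\sum_jZ_j .$$

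All limits below are taken as $\epsilon\to0$ with $\delta$ fixed.

*(iii) The embedding.* Put $\hat E_k=\epsilon^{\max(k-q,0)}D^ky$ for $0\le k\le n$, and $\hat E=(\hat E_0,\dots,\hat E_{n-1})$. Since $\epsilon D=\epsilon+\epsilon X$, Lemma 3.3 gives, up to negligible terms,

$$\hat E_k=\delta D^ky_0\quad(k<q),\qquad \hat E_k=\operatorname{Re}\sum_j(\mathrm ij)^kZ_j\quad(k>q).$$

By the Vandermonde determinant, the expressions with $q<k\le q+2J$ determine $Z$. The negligible terms can be absorbed using (4). So, for small $\epsilon$,

$$[\hat E]\ge c\,(\delta[Y]+[Z]),\tag{5}$$

with $c>0$ independent of $\delta$ and $\epsilon$. By (4) and (5), $\hat E$ is an injective immersion. Hence $\hat E$ and $E$ are embeddings.

*(iv) The feedback.* Expand

$$Q(D)R(\epsilon D)y=\sum_{k=0}^np_k\hat E_k .$$

As $\epsilon\to0$, we have $p_k\to Q_k$ for $k\le q$, and $p_k\to R_{k-q}$ for $k\ge q$. Since $R(0)=1$ and $R(\mathrm ij)=0$, Lemma 3.3 shows that the left hand side is $\delta r$ plus a negligible term.

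Let a prime denote the first $q$ components of a vector. The map $W=\hat E'-\delta Y$ is negligible, and hence so is

$$\delta r_0(\hat E'/\delta)-\delta r_0(Y)=W\cdot\int_0^1\nabla r_0(Y+tW/\delta)\,dt .$$

Consequently $\sum_kp_k\hat E_k-\delta r_0(\hat E'/\delta)$ is $\delta r_1$ plus a negligible term. By (4), (5) and Lemma 3.2, it equals $g\circ\hat E$ for a smooth $g$ on $\mathbb R^n$ with

$$|\nabla g|\le C\delta+o(1),\tag{6}$$

where $C$ is independent of $\delta$. Thus $p_n\hat E_n=-\hat H\circ\hat E$, where

$$\hat H(\hat z)=\sum_{k<n}p_k\hat z_k-\delta r_0(\hat z'/\delta)-g(\hat z).\tag{7}$$

Choose first $\delta$ and then $\epsilon$ small. All partial derivatives of $\hat H$ are then positive on $\mathbb R^n$. Undoing the positive rescaling of the coordinates gives (3). □

## 4 Attractivity of the invariant manifold

We keep the notation of the last proof, with $T=1$. The derivatives of $H$ normal to $S=E(M)$ are still at our disposal.

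Call $c\in(0,\infty)^n$ a *gain* at $x\in M$ if

$$\mathrm d(D^ny)+\sum_{k=0}^{n-1}c_k\,\mathrm d(D^ky)=0\quad\text{at }x .$$

The gains at $x$ form a convex set containing $\nabla H(E(x))$.

**Lemma 4.1** *Given a smooth field of gains $c$ on $M$, we can modify $H$ so that $\nabla H\circ E=c$, while preserving (3), the boundedness of $H$ and the positivity of its partial derivatives.*

**Proof** Regard $c$ as a function on $S$. The vector $c-\nabla H$ is normal to $S$. Near $S$ put $h(z)=(c-\nabla H)(\pi z)\cdot(z-\pi z)$. For small $\theta$, take a logarithmic cut-off $\psi:[0,\infty)\to[0,1]$ which equals one near $0$, is supported in $[0,\theta]$, and satisfies $|t\psi'(t)|\le\theta$.

Replace $H$ by $H+\psi(\operatorname{dist}(\cdot,S))\,h$. Where it has changed, its gradient is within $O(\theta)$ of a convex combination of $\nabla H(\pi z)$ and $c(\pi z)$, and so has positive components. □

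After this modification, the variational equation along an orbit $x(t)$ is

$$D^nu+\sum_{k=0}^{n-1}c_k(x(t))D^ku=0,\qquad\xi=(u,Du,\dots,D^{n-1}u),\tag{8}$$

where $D=1+d/dt$. A field $c$ with positive components is a field of gains exactly when the tangent solutions satisfy (8). Subtracting a tangent solution from $\xi$ does not alter $\xi^\perp$.

We now estimate $\xi^\perp$ for three choices of gain.

**Lemma 4.2** *There are $C,\gamma>0$, independent of $\delta$ and $\epsilon$, with the following property. For small $\epsilon$ there is a smooth field of gains on $M\setminus\operatorname{supp}y_0$ such that, along orbit segments in this set,*

$$|\xi^\perp(t)|\le C\epsilon^{-n}e^{-\gamma t/\epsilon}|\xi^\perp(0)| .$$

**Proof** Let $R^*$ be the monic multiple of $(1+s)^qR(s)$ of degree $n$. Its coefficients are positive. Let $A$ be its companion matrix and $b=(0,\dots,0,1)^T$, so that $(A,b)$ is controllable.

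Write $\mathbb R^n=V_c\oplus V_s$, corresponding to the eigenvalues $\pm\mathrm ij$ and $-1$. Choose an inner product in which $V_c\perp V_s$, the matrix $A$ is skew on $V_c$, and $\langle Av,v\rangle<0$ on $V_s\setminus\{0\}$. We use the coordinates $\zeta_k=(\epsilon D)^ku$, $0\le k<n$.

Off $\operatorname{supp}y_0$, the tangent space in these coordinates is the image of $\mathrm d\tilde E$, where $\tilde E_k=\operatorname{Re}\sum_j(\epsilon D)^kZ_j$. There (4) gives $|\mathrm d\iota|\le C|\mathrm dZ|$ on each tangent vector. By Lemma 3.3, the tangent space therefore makes an angle $o(1)$ with $V_c$.

The function $\phi=\operatorname{Re}\sum_jR^*(\epsilon D)Z_j$ is negligible. So the linear form $\ell$ on the tangent space defined by $\ell\circ\mathrm d\tilde E=\mathrm d\phi$ has norm $o(1)$.

Let $\eta$ be the component of $\zeta$ orthogonal to the tangent space. Define the gain through the equation

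$$R^*(\epsilon D)u=\ell(\zeta-\eta)-\kappa\langle b,\eta\rangle .$$

Tangent solutions satisfy it. For a fixed small $\kappa>0$ and all small $\epsilon$, it has the form (8) with positive coefficients. In the time $s=t/\epsilon$ it reads

$$\frac{d\zeta}{ds}=(A-\epsilon I)\zeta+b\,\bigl(\ell(\zeta-\eta)-\kappa\langle b,\eta\rangle\bigr).$$

At any given instant we may assume $\zeta=\eta$, by subtracting a tangent solution. Since $\|\eta\|\le\|\zeta\|$, the derivatives of $\|\eta\|^2$ and $\|\zeta\|^2$ then agree at that instant. Hence

$$\frac12\frac d{ds}\|\eta\|^2=\langle A\eta,\eta\rangle-\epsilon\|\eta\|^2-\kappa\langle b,\eta\rangle^2\le0.\tag{9}$$

We claim that over $0\le s\le1$ the norm $\|\eta\|$ decreases by a factor bounded away from one, uniformly for small $\epsilon$. Otherwise there are $\epsilon\to0$ and solutions with $\zeta(0)=\eta(0)$ of unit length and $\|\eta(1)\|\to1$. Along a subsequence, $\zeta(0)\to\zeta_*$ and the initial tangent spaces tend to a subspace $L\subset V_c$ orthogonal to $\zeta_*$.

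The tangent spaces at time $s$ then tend to $e^{As}L$. The solutions tend to a solution of $d\zeta/ds=A\zeta-\kappa\langle b,\eta\rangle b$. By (9), the limit satisfies $\langle A\eta,\eta\rangle=\langle b,\eta\rangle=0$ on $[0,1]$. Thus $\zeta_*\in V_c$ and $\zeta(s)=e^{As}\zeta_*$. This vector is orthogonal to $e^{As}L$, so $\eta=\zeta$.

Differentiating $\langle b,e^{As}\zeta_*\rangle=0$, and using $A^*=-A$ on $V_c$, gives $\langle A^kb,\zeta_*\rangle=0$ for all $k$. By controllability $\zeta_*=0$, a contradiction.

Iterating the claim gives the exponential rate. Returning to the coordinates $\xi$ costs a factor of at most $C\epsilon^{-n}$. □

**Lemma 4.3** *Suppose there is an equilibrium $e$. Let $\alpha>0$, and take $N$ sufficiently large. Then there is a smooth field of gains near $e$ for which (2) holds along orbit segments near $e$. The neighbourhood and the constant are independent of $\delta$ and $\epsilon$.*

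**Proof** Near $e$ we have $y=\delta y_0$, and the forms $\mathrm d(D^ky_0)$, $k<d$, are a coframe. So there is an operator

$$\mathcal L=D^d+\sum_{k<d}a_k(x)D^k$$

with smooth coefficients whose kernel along an orbit consists exactly of the tangent solutions. At $e$ it equals $P_e(D)$.

The coefficients of $(D+\alpha)^{n-d}\mathcal L$ are smooth functions of $x$. At $e$ they are those of $(s+\alpha)^{n-d}P_e(s)$. These are positive for large $N$, by Proposition 3.1 applied to $P_e(\alpha s)$. The operator therefore defines a field of gains near $e$.

For a solution of (8), the function $w=\mathcal Lu$ satisfies $(d/dt+1+\alpha)^{n-d}w=0$. The vector $(w,Dw,\dots,D^{n-d-1}w)$ is a linear function of $\xi$, smooth in $x$, whose kernel is the tangent space. Its length is thus comparable to $|\xi^\perp|$, and (2) follows. □

**Lemma 4.4** *Let $\vartheta>0$. If first $\delta$ and then $\epsilon$ are small, the gain $\nabla H\circ E$ from Theorem 3.4 satisfies*

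$$|\xi^\perp(t)|\le C\epsilon^{-n}e^{\vartheta t/\epsilon}|\xi^\perp(0)|$$

*along all orbits, with $C$ independent of $\epsilon$.*

**Proof** By (6) and (7), the variational equation in the coordinates $\hat z$ has the form

$$\epsilon\frac{d\hat\xi}{dt}=\left[\begin{pmatrix}0&0\\B(t)&A_R\end{pmatrix}+O(\delta)+o(1)\right]\hat\xi .$$

The first block has size $q$, the matrix $B(t)$ is bounded independently of $\delta$ and $\epsilon$, and $A_R$ is the companion matrix of $R$.

On the second block choose an inner product with $\langle A_Rv,v\rangle\le0$. Give the first block a weight so large that the quadratic form of the block matrix is at most $\frac\vartheta2\|\hat\xi\|^2$. For small $\delta$ and $\epsilon$, the remaining terms contribute no more than this. So $\|\hat\xi\|$ grows at most like $e^{\vartheta t/\epsilon}$. Apply this with $\xi(0)=\xi^\perp(0)$ and return to the original coordinates. □

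**Theorem 4.5** *Suppose that (E1), (E2) and (E3) hold and that the equilibrium, if there is one, is hyperbolic. Then an Inhibitory Chain realises $X$ on a normally attracting manifold. If there is no equilibrium, $n$ can be chosen to depend only on $d$.*

**Proof** Fix $\alpha>\beta$. By Lemma 4.1 it suffices to find a smooth field of gains satisfying (2). If there is no equilibrium, Lemma 4.2 provides one.

Otherwise, take local coordinates centred at $e$, with stable and unstable components $x_s,x_u$, and put

$$V(x)=\int_0^\infty t\left(|e^{A_et}x_s|^2+|e^{-A_et}x_u|^2\right)dt .$$

Then $X^2V=|x_s|^2+|x_u|^2+O(|x|^3)$. Hence $X^2V\ge cV$ on some neighbourhood $\{V\le2v_1\}$, with $c>0$.

Choose $y_0$ supported in $\{V<v_1\}$, and choose $N$ as in Lemma 4.3. Then choose $v_0<v_1/2$ so that Lemma 4.3 applies on $\{V\le2v_0\}$. For $0<\sigma<v_0$ we use:

- the gain of Lemma 4.3 on $\{V\le v_0\}$;
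- the gain of Lemma 4.4 on $\{v_0+\sigma\le V\le v_1\}$;
- the gain of Lemma 4.2 outside $\{V\le v_1+\sigma\}$.

In the two intervening layers we use smooth convex combinations.

Call $\{v_0\le V\le v_1+\sigma\}$ the *middle region*. Call a maximal time interval spent in $\{V\le v_1+\sigma\}$ a *visit*. The inequality $X^2V\ge cV$ has three consequences.

(a) Each visit meets the middle region in at most two intervals, of total length at most $t_0$.

(b) Between two visits the orbit must pass from $V=3v_1/2$ to $V=2v_1$, which takes time at least $t_1>0$.

(c) The time spent in the layers during a visit is $O(\sqrt\sigma)$.

The numbers $t_0,t_1$ are independent of $\delta$, $\epsilon$ and $\sigma$. Put $\vartheta=\gamma t_1/(2t_0)$ and fix $\delta$ by Lemma 4.4. For given $\epsilon$, take $\sigma$ so small that each passage through a layer increases $|\xi^\perp|$ by a factor of at most two. The estimate of Lemma 4.4 then holds on each interval in the middle region, with prefactor $C\epsilon^{-2n}$.

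Consider an orbit segment of length $t$ which meets $k\ge1$ visits. It splits into at most $4k+1$ intervals, on each of which one of the three estimates applies. Multiplying them gives, when $\gamma/\epsilon>\alpha$,

$$e^{\alpha t}\,\frac{|\xi^\perp(t)|}{|\xi^\perp(0)|}\le(C\epsilon^{-2n})^{4k+1}\exp\left[\Bigl(\alpha+\frac\vartheta\epsilon\Bigr)kt_0-\Bigl(\frac\gamma\epsilon-\alpha\Bigr)(k-1)t_1\right].$$

In the logarithm of the right hand side, the coefficient of $k$ is $-\gamma t_1/(2\epsilon)+O(|\log\epsilon|)$. This is negative for small $\epsilon$, so the right hand side is bounded in $k$. Segments with $k=0$ are covered by Lemma 4.2. Thus (2) holds. □

Combining this with Lemma 2.3 gives a complete answer for an open and dense set of vector fields.

**Corollary 4.6** *Suppose that every equilibrium of $X$ is hyperbolic with simple eigenvalues. Then the following are equivalent:*

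*(i) some negative feedback system realises $X$;*

*(ii) some Inhibitory Chain realises $X$ on a normally attracting manifold;*

*(iii) $X$ has at most one equilibrium, and this has no positive real eigenvalue.*

**Remark 4.7** (i) Dissipative systems on $\mathbb R^d$ are also covered. Let $X$ point inwards along the smooth boundary of a compact connected domain $K$, and satisfy the hypotheses of Theorem 4.5 there.

Append equations $\dot v_j=-\mu_jv_j$, with distinct large $\mu_j$, to obtain a trapping domain of even dimension $2l\ge4$. Form its double. Connected sums with $\mathbb{RP}^{2l}$ and $S^2\times S^{2l-2}$ in the second half change the Euler characteristic by $-1$ and $+2$. We can therefore make it equal to the sum of the indices in the first half. By Hopf's theorem the field then extends without further zeros. The extended field satisfies the hypotheses of Theorem 4.5, and every attractor of $X$ in $K$ is one of its attractors.

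(ii) The proof of (E2) is local. The origin of the classical Lorenz system has a positive real eigenvalue, so no neighbourhood of the Lorenz attractor embeds smoothly in a negative feedback system. By (i), every attractor without equilibria has a neighbourhood which does.

## 5 Replication by a network of tanh neurons

We now consider the RNN

$$
\begin{aligned}
T\dot x_k&=-x_k+\tanh x_{k+1},\qquad k=1,\dots,n-1,\\
T\dot x_n&=-x_n-\tanh h_m,\\
T'\dot h_l&=-h_l+\sum_{k=1}^nw_{lk}\tanh x_k+\sum_{j<l}v_{lj}\tanh h_j+b_l,\qquad l=1,\dots,m,
\end{aligned}\tag{10}
$$

with $T,T'>0$ and $w_{lk},v_{lj}\ge0$. It has no self-connections and exactly one inhibitory synapse, from $h_m$ to $x_n$. Cutting this synapse leaves a feedforward network. So (10) is a negative feedback system.

We need two standard results. For the first, see Fenichel (1971) and Hirsch et al. (1977). For the second, see Fenichel (1979).

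**Proposition 5.1** *(i) A closed normally attracting invariant manifold $S$ attracts a neighbourhood of itself exponentially. Under a sufficiently $C^1$-small perturbation of the vector field, it persists as a normally attracting $C^1$ graph over $S$. This graph tends to $S$ in $C^1$ as the perturbation tends to zero.*

*(ii) Let $\dot x=f(x,h)$, $T'\dot h=G(x,h)$ be smooth. Suppose that $G$ vanishes and $\partial G/\partial h$ is Hurwitz on a smooth graph $h=h^0(x)$ over a compact cube. For small $T'$ there is a locally invariant $C^2$ graph, which tends to $h^0$ in $C^1$ as $T'\to0$ and contracts normal directions at a rate of order $1/T'$.*

Let $\mathcal N$ be the smallest set of functions on $\mathbb R^n$ which contains the constants and the coordinates, and is closed under sums, positive multiples and $f\mapsto\tanh f$. Approximation by monotone networks was studied by Sill (1998) and by Daniels and Velikova (2010). We prove the $C^1$ version we need, using a smoothed maximum in the spirit of Sill's construction.

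**Lemma 5.2** *Let $H$ be smooth, with positive partial derivatives, on a compact cube $B$. Then $H$ lies in the closure $\overline{\mathcal N}$ of $\mathcal N$ in $C^1(B)$.*

**Proof** On a compact interval, a non-negative continuous function is a uniform limit of positive combinations of translates and dilates of $\operatorname{sech}^2$. Hence $\overline{\mathcal N}$ is closed under composition with increasing $C^1$ functions of one variable.

Put $\psi_\lambda(t)=(1-e^{-\lambda t})/\lambda$, and for $p\in B$ define

$$H_p(z)=H(p)+\sum_k\partial_kH(p)\,\psi_\lambda(z_k-p_k)\in\overline{\mathcal N}.$$

We claim that for large $\lambda$ we have $H_p(z)<H(z)$ whenever $z\ne p$ in $B$.

Suppose instead that $H_p(z)\ge H(z)$ along a sequence with $\lambda\to\infty$ and $t=z-p\ne0$. Since $\psi_\lambda\le1/\lambda$ and $H$ is bounded on $B$, the negative parts of the $t_k$ tend to zero. Also $H(z)-H(p)\le C/\lambda$, so by strict monotonicity $t\to0$. Now $t_k-\psi_\lambda(t_k)\ge\frac13\min(\lambda t_k^2,|t_k|)$. Taylor's formula therefore gives

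$$H(z)-H_p(z)\ge c\sum_k\min(\lambda t_k^2,|t_k|)-C|t|^2>0$$

far enough along the sequence. This contradiction proves the claim.

Fix such a $\lambda$. The functions

$$\frac1\nu\log\int_Be^{\nu H_p(z)}\,dp$$

belong to $\overline{\mathcal N}$. As $\nu\to\infty$, the probability measures proportional to $e^{\nu H_p(z)}dp$ concentrate at $p=z$, uniformly in $z$. So these functions tend uniformly to $H$. Their gradients are the corresponding averages of $\nabla H_p(z)$, and tend uniformly to $\nabla H$. □

**Theorem 5.3** *Let $X$ satisfy the hypotheses of Theorem 4.5. Every $C^1$ neighbourhood of $X$ contains a vector field whose flow is $C^1$ conjugate to the flow of an RNN (10) on a normally attracting invariant manifold.*

**Proof** Take the chain of Theorem 4.5 and a cube $B$ containing $S$ in its interior. We make three successive perturbations.

(i) By Lemma 5.2, replace $H$ by some $\tilde H\in\mathcal N$ close to it in $C^1(B)$. List the arguments of tanh in an expression for $\tilde H$ as $h_1,\dots,h_{m-1}$, in order of evaluation. For small $\mu>0$ put $h_m=\mu\tilde H$. Each $h_l$ is a constant plus a non-negative combination of the $z_k$ and the earlier $\tanh h_j$.

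(ii) In these combinations, and in the links of the chain, replace $z_k$ by $\mu^{-1}\tanh\mu z_k$. Replace the feedback $\tilde H$ by $\mu^{-1}\tanh h_m$. The change in the vector field tends to zero in $C^1(B)$ as $\mu\to0$. With $x=\mu z$, we now have (10) with $T'=0$.

(iii) The Jacobian of the right hand sides of the $h$-equations with respect to $h$ is triangular, with all diagonal entries $-1$. By Proposition 5.1(ii), for small $T'>0$ the network has a strongly attracting locally invariant graph. Its vector field on this graph is $C^1$-close to that in (ii).

By Proposition 5.1(i), $S$ persists inside this graph. For small $T'$ it is normally attracting in the full state space. Projecting the vector field on the persistent manifold back to $S$ gives a field $C^1$-close to $X$, and the projection is the required conjugacy. □

**Corollary 5.4** *For every $k\ge1$, some RNN (10) has a transitive uniformly hyperbolic attractor with positive entropy and $k$ unstable directions. Some RNN (10) has at least $k$ exponentially stable limit cycles. Both properties persist under small changes of the weights, biases and time constants.*

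**Proof** For the first assertion, apply Theorem 5.3 to the suspension of the product of $k$ copies of a hyperbolic automorphism of the two-torus. This flow has no equilibria. It is a transitive Anosov flow, and remains one under $C^1$-small perturbations.

For the second, use $\dot\theta_1=1$, $\dot\theta_2=\sin k\theta_2$ on the two-torus. Hyperbolic attractors persist, which gives the last assertion. □

## 6 Conclusions

We have characterised the smooth flows on closed manifolds which can be realised by an Inhibitory Chain. For generic flows, the same characterisation holds for all negative feedback systems, and the realisation can be made attracting. The absence of positive circuits thus restricts the number and the spectrum of the equilibria, while allowing every flow without equilibria. In particular, no general Poincaré–Bendixson theorem can follow from the negativity of the circuits, even for tanh networks with a single inhibitory synapse.

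The attraction proved here is local, and we have no bound on the number $m$ of feedback neurons in (10). Our feedback is also richer than the weighted sum used by Townley et al., so the behaviour of their three-node network with two inhibitory weights is not settled. Finally, the weights in (10) are obtained by construction. It remains to decide whether an adaptation rule which respects their signs can learn them from a teaching signal.
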